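\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}
\newcommand{\term}[1]{\textbf{\emph{#1}}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[Aggregation without richness]{Aggregation of models and preferences\\ without richness or minimal agreement}
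\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A rule for aggregating models satisfies the weighted averaging axiom if the output of the union of two disjoint ensembles lies on the segment between their outputs. Hamze Bajgiran and Owhadi showed that, under a strong richness assumption, such a rule ranks the models and averages the top ones with fixed weights. We determine the structure of these rules when nothing but the axiom is assumed. There is always a ranking such that only the top models matter, and on each rank either (1) the rule is a weighted average with fixed positive weights, or (2) all outputs lie on one line. The decomposition is essentially unique, and alternative (2) is unavoidable: for nonconstant individual outputs, the axiom forces the representation by ranks and weights exactly when no three models have collinear outputs. The decomposition extends to arbitrary rings of sets, where finitely additive measures replace the weights. It also extends to preferences that need not agree on any comparison. There, beyond dimension two, the only new phenomenon is tie-breaking along a single line. We give applications to belief formation, average choice, and extended Pareto aggregation.
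\end{abstract}

\maketitle

\section{Introduction}

This paper studies rules that assign an outcome to each group of features (models, signals, choice objects, or individuals) in such a way that the outcome of a union of two disjoint groups is a convex combination of their outcomes. This is the \emph{weighted averaging axiom} of \citet{HO}, a relative of the concatenation axiom of \citet{BGSS}.

The main theorem of \citet{HO} represents such a rule by a weak order and a weight function: the rule discards all but the top features of a group and averages those that remain. The theorem assumes \emph{strong richness}. Every feature must have two companions, each of which it mixes with strictly, such that the three outcomes are not collinear. This is an assumption on how the rule aggregates, and it is not implied by any diversity of the individual outcomes. It fails for every rule that follows a strict ranking, and it fails as soon as one feature is trusted more than all the others.

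We make three contributions. (1) We remove the assumption and determine exactly for which individual outcomes the representation survives. (2) We replace finite groups by the members of an arbitrary ring of sets, so that infinite populations and atomless algebras of events are covered. (3) We replace segments by cones. In the aggregation of preferences, this removes the other standing assumption of \citet{HO}, the \emph{minimal agreement} condition. In words, our main result is the following.

\medskip
\emph{Every rule satisfying the weighted averaging axiom ranks the features and consults only the top features of a group. On each rank whose outcomes are not collinear, it is a weighted average with positive weights that do not depend on the group.}
\medskip

Thus every departure from weighted averaging is confined to one rank and to one line. We do not give a formula for the collinear ranks. We show instead that on $n$ collinear features with distinct outcomes the axiom leaves $2^n-n-1$ free parameters, the largest number possible.

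The difficulty is to find the ranking. Under strong richness it can be read from groups of two features. In general it cannot, since a feature may prevail over each of two others and yet be outvoted by the pair. We obtain the ranking from subspaces: the features that force the outcome into a given proper subspace, whatever group they belong to, always prevail over all other features. The core of the proof shows that if no feature has this power and the outcomes are not collinear, then the rule is a weighted average.

Section \ref{sec:model} states the results for models and Section \ref{sec:pref} those for preferences. Sections \ref{sec:belief}--\ref{sec:pareto} give applications, and Section \ref{sec:lit} discusses earlier work. The theorems are proved in the Appendix.

\section{Model aggregation}\label{sec:model}

\subsection{Finite ensembles}
Let $X$ be a nonempty set of models, $X^*$ the collection of its nonempty finite subsets, and $H$ a real vector space. An \term{aggregation rule} is a map $f:X^*\to H$. We write $f(x)$ for $f(\{x\})$.

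\begin{definition}
The rule $f$ satisfies \term{weighted averaging} if for all disjoint $A,B$ in its domain there is $\lambda\in[0,1]$ with
\begin{equation}
f(A\cup B)=\lambda f(A)+(1-\lambda)f(B).
\end{equation}
It satisfies \term{strict weighted averaging} if $\lambda$ can always be taken in $(0,1)$. It is \term{collinear} if its range lies in an affine subspace of dimension at most one, and \term{rich} otherwise.
\end{definition}

For a weak order $\succcurlyeq$ on $X$, let $M(A,\succcurlyeq)$ be the set of maximal elements of $A$. We call $f$ a \term{two-stage rule} if, for some weak order and some $w:X\to\R_{++}$,
\begin{equation}\label{eq:twostage}
f(A)=\frac{\sum_{x\in M(A,\succcurlyeq)}w(x)f(x)}{\sum_{x\in M(A,\succcurlyeq)}w(x)}\qquad(A\in X^*).
\end{equation}
A rule is \term{strongly rich} if every $x$ admits $y,z$ such that $f(x),f(y),f(z)$ are not collinear, $f(\{x,y\})\notin\{f(x),f(y)\}$, and $f(\{x,z\})\notin\{f(x),f(z)\}$. By \citet[Theorem 2]{HO}, a strongly rich rule satisfies weighted averaging if and only if it is two-stage. The next two rules satisfy weighted averaging and are not strongly rich.

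\begin{example}\label{ex:shepard}
Let $X=H=\R^2$, and weight points by their inverse distance to the origin, as in \citet{Shepard}. That is, $f(A)=0$ if $0\in A$, and otherwise
\[
f(A)=\frac{\sum_{x\in A}x/|x|}{\sum_{x\in A}1/|x|}.
\]
This rule is rich and two-stage. The origin is alone in the top rank.
\end{example}

\begin{example}
Let $X=\{0,1,2\}\subset\R$ and let $f(A)$ be the lower median of $A$. Then $f(\{0,1\})=f(\{0,2\})=0$ and $f(X)=1$, so $f$ is not two-stage.
\end{example}

\begin{definition}
A rule on $X^*$ is \term{irreducible} if there is no nonempty $U\subsetneq X$ such that $f(A)=f(A\cap U)$ whenever $A$ meets $U$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $f:X^*\to H$ be any aggregation rule. The following are equivalent:
\begin{enumerate}
\item $f$ satisfies weighted averaging.
\item There is a weak order $\succcurlyeq$ on $X$ such that $f(A)=f(M(A,\succcurlyeq))$ for all $A\in X^*$, and each equivalence class $E$ is of one of two types:
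\begin{enumerate}
\item $f$ is rich on $E^*$, and there is $w:E\to\R_{++}$ such that
\[
f(A)=\frac{\sum_{x\in A}w(x)f(x)}{\sum_{x\in A}w(x)}\qquad(A\in E^*);
\]
\item the restriction of $f$ to $E^*$ is collinear, is irreducible, and satisfies weighted averaging.
\end{enumerate}
\end{enumerate}
Moreover, $f$ determines the classes on which it is not constant, and the set of models ranked below each of them. On each class of type \textup{(a)}, it determines $w$ up to a positive factor.
\end{theorem}

If $f$ is strongly rich, the companions $y,z$ of $x$ must lie in the class of $x$. All classes are then of type (a), and we recover the theorem of Hamze Bajgiran and Owhadi. In general, $f$ is two-stage if and only if its restriction to each collinear class is. This leads to an exact condition on the individual outputs alone.

\begin{theorem}\label{thm:outputs}
Let $p:X\to H$ be nonconstant. The following are equivalent:
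\begin{enumerate}
\item Every rule that satisfies weighted averaging and has $f(x)=p(x)$ for all $x$ is two-stage.
\item There are no three distinct models $x,y,z$ such that $p(x),p(y),p(z)$ are collinear.
\end{enumerate}
\end{theorem}

For finitely many models in $\R^d$ with $d\ge2$, condition (2) holds for almost all outputs. On a line, by contrast, the axiom imposes no equation on the outputs of ensembles.

\begin{proposition}\label{prop:open}
Fix distinct real outputs for $n\ge2$ models. The rules with these outputs that satisfy strict weighted averaging are irreducible, and they form a set with nonempty interior in $\R^{2^n-n-1}$.
\end{proposition}

\subsection{Infinite ensembles}\label{sec:rings}
Let $\cR\ne\{\emptyset\}$ be a ring of subsets of $X$, that is, a nonempty family closed under finite unions and differences, and put $\cR^*=\cR\setminus\{\emptyset\}$. A rule is now a map $f:\cR^*\to H$, and all sets considered belong to $\cR$. Singletons may be absent, so we rank ensembles instead of models. Recall that an \emph{ideal} is a subfamily of $\cR$ that contains $\emptyset$ and is closed under finite unions and under taking subsets.

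\begin{definition}\label{def:cut}
An ideal $I$ is a \term{cut} of $f$ if
\begin{equation}\label{eq:cut}
f(A\cup B)=f(A)\qquad\text{for all }A\notin I,\ B\in I.
\end{equation}
The rule is \term{irreducible} if its only cuts are $\{\emptyset\}$ and $\cR$. A \term{hierarchy} is a chain of cuts in which, for each $A\in\cR^*$, there is a largest member $I$ with $A\notin I$ and a smallest member $J$ with $A\in J$. The pair $(I,J)$ is the \term{layer} of $A$.
\end{definition}

If $I\subsetneq J$ are cuts and $A\in J\setminus I$, then $f(A)$ depends only on the class of $A$ modulo $I$. Hence $f$ induces a rule on the quotient $J/I$, which is isomorphic to a ring of sets \citep{Stone}. We say that a layer has a property if this induced rule has it.

We call $f$ a \term{ratio rule} if $f(A)=\nu(A)/\mu(A)$, where $\nu:\cR\to H$ and $\mu:\cR\to\R$ are finitely additive and $\mu>0$ on $\cR^*$.

\begin{theorem}\label{thm:ring}
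Let $f:\cR^*\to H$.
\begin{enumerate}
\item If $f$ is rich, the following are equivalent: \textup{(i)} $f$ satisfies strict weighted averaging; \textup{(ii)} $f$ satisfies weighted averaging and is irreducible; \textup{(iii)} $f$ is a ratio rule. The pair $(\mu,\nu)$ is then unique up to a common positive factor.
\item In general, $f$ satisfies weighted averaging if and only if it has a hierarchy in which every layer is either a rich ratio rule or an irreducible collinear rule satisfying weighted averaging. All such hierarchies have the same nonconstant layers.
\end{enumerate}
\end{theorem}

No continuity, boundedness, or condition on atoms is assumed.

\section{Preference aggregation and duality}\label{sec:pref}

Let $V$ be a Hilbert space and $S\subset V$ a convex set of alternatives with nonempty interior. A rule $f:\cR^*\to V$ gives each group $A$ the preference
\[
s\succsim_A s'\iff\langle f(A),s\rangle\ge\langle f(A),s'\rangle .
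\]
Consider the following requirements, for disjoint $A,B$ and $s,s'\in S$:
\begin{align}
s\succsim_A s',\ s\succsim_B s'&\ \Rightarrow\ s\succsim_{A\cup B}s',\label{P1}\\
s\succ_A s',\ s\succ_B s'&\ \Rightarrow\ s\succ_{A\cup B}s',\label{P2}\\
s\succ_A s',\ s\succsim_B s'&\ \Rightarrow\ s\succ_{A\cup B}s'.\label{P3}
\end{align}
The minimal agreement condition of \citet{HO} places the range of $f$ in a hyperplane that misses the origin, and so reduces these requirements to weighted averaging. It excludes opposite preferences and indifferent groups. Without it, the same duality argument produces cones. For vectors $a,b$ put
\[
\cone(a,b)=\{\alpha a+\beta b:\ \alpha,\beta\ge0,\ \alpha+\beta>0\},
\]
and write $a\equiv b$ if $a=tb$ for some $t>0$.

\begin{definition}
The rule $f$ is \term{conic} if $f(A\cup B)\in\cone(f(A),f(B))$ for all disjoint $A,B\in\cR^*$. It is \term{strictly conic} if both coefficients can always be taken positive. Its \term{dimension} is the dimension of the linear span of its range.
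\end{definition}

\begin{proposition}\label{prop:dual}
A rule satisfies \eqref{P1} and \eqref{P2} if and only if it is conic. It satisfies \eqref{P1} and \eqref{P3} if and only if it is strictly conic.
\end{proposition}

From here on, $V$ may be any real vector space. Only the direction of $f(A)$ matters, so we read \eqref{eq:cut}, and the word ``constant'', with $\equiv$ in place of equality. When preferences can cancel, a new kind of rule appears.

\begin{example}
Let four individuals $x,x',y,z$ have utilities $e_1,-e_1,e_2,e_3\in\R^3$. Let $f(A)$ be the sum of the utilities in $A$, except that $f(\{x,x'\})=e_1$. This rule is conic and irreducible. It settles the deadlock between $x$ and $x'$ in favor of $x$, and gives that decision no weight in larger groups.
\end{example}

\begin{definition}\label{def:tie}
Let $u:\cR\to V$ be finitely additive and let $L$ be a subspace of dimension at most one. A set $A\in\cR^*$ is \emph{balanced} if $u(A)=0$ and $u(B)\in L$ for all $B\subset A$. The rule $f$ is \term{utilitarian with tie-breaking} if, for some such $u$ and $L$:
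\begin{enumerate}
\item $f(A)\equiv u(A)$ whenever $A$ is not balanced;
\item $f(A)\in L$ for balanced $A$, and $f(A\cup B)\in\cone(f(A),f(B))$ for disjoint balanced $A,B$.
\end{enumerate}
\end{definition}

The next theorem is the most general form of our result. Theorems \ref{thm:main} and \ref{thm:ring} follow by applying it to $A\mapsto(1,f(A))$.

\begin{theorem}\label{thm:conic}
Let $f:\cR^*\to V$.
\begin{enumerate}
\item If $f$ is conic, irreducible, and of dimension at least three, then it is utilitarian with tie-breaking, and $u$ is unique up to a positive factor.
\item In general, $f$ is conic if and only if it has a hierarchy of irreducible layers, each of which is utilitarian with tie-breaking or is a conic rule of dimension at most two. All such hierarchies have the same nonconstant layers.
\end{enumerate}
\end{theorem}

Under the strict axiom, neither the hierarchy nor the tie-breaking is needed.

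\begin{theorem}\label{thm:strict}
Let $f:\cR^*\to V$ have dimension at least three. The following are equivalent:
\begin{enumerate}
\item $f$ is strictly conic.
\item There is a finitely additive $u:\cR\to V$ such that $f(A)\equiv u(A)$ for all $A\in\cR^*$.
\end{enumerate}
Moreover, $u$ is unique up to a positive factor.
\end{theorem}

By Proposition \ref{prop:open}, three cannot be replaced by two in Theorem \ref{thm:conic}(1) or in Theorem \ref{thm:strict}.

\section{Belief Formation}\label{sec:belief}

Let $\Omega$ be a finite set of states and $\cR$ an algebra of observable events in $X$. A belief formation process is a map $f:\cR^*\to\Delta(\Omega)$. Probabilities below are finitely additive and defined on the product algebra of $\Omega\times X$.

The process is \term{Bayesian} if $f(A)(\omega)=P(\{\omega\}\times A)/P(\Omega\times A)$ for a probability $P$ that makes all these denominators positive. It is \term{rationalized by a conditional probability system} if $f(A)(\omega)=P_A(\{\omega\}\times A)$ for probabilities $P_A$ such that, for disjoint $A,B$,
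\begin{equation}\label{eq:cps}
P_{A\cup B}=P_{A\cup B}(\Omega\times A)\,P_A+P_{A\cup B}(\Omega\times B)\,P_B .
\end{equation}
Propositions 2 and 3 of \citet{HO} treat finite $X$. Theorem \ref{thm:ring} covers every algebra.

\begin{corollary}
A rich process is Bayesian if and only if it satisfies strict weighted averaging. A process satisfying weighted averaging is rationalized by a conditional probability system whenever the collinear layers in Theorem \ref{thm:ring}\textup{(2)}, if there are any, are ratio rules.
\end{corollary}

\begin{proof}
A Bayesian process is a ratio rule. Conversely, a ratio rule is Bayesian with $P(\{\omega\}\times A)=\nu(A)(\omega)/\mu(X)$. For the second claim, let $(\mu,\nu)$ represent the layer $(I,J)$ of $A$, regarded as functions on $J$ that vanish on $I$. Put $P_A(\{\omega\}\times C)=\nu(A\cap C)(\omega)/\mu(A)$. If $A$ and $B$ have the same layer, \eqref{eq:cps} is the additivity of $\nu$. If $B\in I$, then $P_{A\cup B}=P_A$, and this probability vanishes on $\Omega\times B$.
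\end{proof}

\section{Average Choice Functions}\label{sec:choice}

Let $X\subset\R^d$. An average choice function is a rule on $X^*$ such that $f(A)$ lies in the convex hull of the menu $A$ \citep{AES}. Formula \eqref{eq:twostage} says that $f(A)$ is the mean choice of a two-stage Luce rule \citep{ES}. Theorems \ref{thm:main} and \ref{thm:outputs} give the following.

\begin{corollary}
An average choice function satisfying weighted averaging agrees with a single two-stage Luce rule on all menus, except possibly those whose top elements are two or more points of a collinear class. All such functions on $X$ are two-stage Luce rationalizable if and only if no three points of $X$ are collinear.
\end{corollary}

For instance, on a sphere the axiom alone characterizes the two-stage Luce model.

\begin{remark}
Continuity does not remove the need for ranks. The rule of Example \ref{ex:shepard} satisfies $f(A\cup\{x_n\})\to f(A\cup\{x\})$ whenever $x_n\to x\notin A$. This is clear for $x\ne0$, and for $x=0$ it follows from $|f(A\cup\{x_n\})|\le(|A|+1)|x_n|$. The rule is rich and its domain is convex, yet it is not a weighted average with positive weights. So Theorem 4 of \citet{HO} needs more than the richness assumed in its statement.
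\end{remark}

\section{Extended Pareto Aggregation Rules}\label{sec:pareto}

Let $S\subset\R^m$ be the simplex of lotteries over $m+1$ prizes, with the utility of one prize normalized to zero. Suppose that each coalition in $\cR^*$ has an expected utility preference on $S$. The \term{extended Pareto} property consists of \eqref{P1} and \eqref{P3}. Proposition \ref{prop:dual} and Theorem \ref{thm:strict} give the following.

\begin{corollary}\label{cor:pareto}
Suppose that some three coalitions have linearly independent utilities. The extended Pareto property holds if and only if the utilities of all coalitions can be scaled so that $u_{A\cup B}=u_A+u_B$ for all disjoint $A,B$.
\end{corollary}

For finite coalitions this is weighted utilitarianism, with weights that do not depend on the coalition. Any number of individuals may have identical, opposite, or trivial preferences. Suppose, for example, that one of four people will receive a prize, and each cares only about her own chance of receiving it. No lottery is strictly preferred to another by all four, so minimal agreement fails, but Corollary \ref{cor:pareto} applies.

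\section{Related Literature}\label{sec:lit}

The closest work is \citet{HO}, from which we take the framework, the duality with preferences, and the three areas of application. Their Theorems 1 and 2 are special cases of our Theorems \ref{thm:ring} and \ref{thm:main}. The companion paper \citet{HO2} applies their representation to admissible statistical models and retains strong richness.

\citet{BGSS} prove the representation under the strict axiom for databases in which cases may be repeated; see also \citet{Wang}. The device of locating an aggregate at the intersection of two lines appears in their proof and in that of \citet{HO}. Our Lemma \ref{lem:updown} is a conic form of it, and the first case of Lemma \ref{lem:triple} follows the transitivity argument of \citet{HO}. That the strict axiom does not suffice on a line was shown by \citet{SY} and in Example 3 of \citet{HO}. Theorem \ref{thm:main} shows that such examples are the only obstruction, also under the weak axiom. \citet{Bolker} studies real-valued averaging functions on atomless algebras, and relates them to quotients of measures under further axioms.

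In social choice, the extended Pareto property is studied by \citet{Dhillon}, \citet{BSh}, and \citet{BSa}. It corresponds to the combination axiom of \citet{GS}. Baucells and Shapley derive weighted utilitarianism from a non-degeneracy condition along a spanning tree of individuals, and identity \eqref{eq:cocycle} below is their no-arbitrage condition. They allow incomplete preferences, which we do not. For complete preferences, Corollary \ref{cor:pareto} needs only one independent triple, and Theorem \ref{thm:conic} also covers the weak axiom.

The description of conditional probabilities by ordered families of measures goes back to \citet{Renyi} and \citet{Csaszar}. There the conditional probabilities are given. Here only the outcomes $f(A)$ are given, and the measures have to be constructed.

\section{Appendix}

We prove Theorem \ref{thm:conic} first and deduce the other results from it. Until Section \ref{app:affine}, rules take values in $V$ and cuts are understood with $\equiv$. Subspaces are linear, and ``additive'' means finitely additive.

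\subsection{Cuts and hierarchies}
Let $f$ be conic, $W$ a subspace, and $A,B\in\cR^*$ disjoint. We use two immediate consequences of the definition throughout:
\begin{align}
f(A),f(B)\in W&\ \Rightarrow\ f(A\cup B)\in W,\label{eq:closed}\\
f(A),f(A\cup B)\in W,\ f(B)\notin W&\ \Rightarrow\ f(A\cup B)\equiv f(A).\label{eq:absorb}
\end{align}
Note also that if $I$ is a cut, $A\notin I$ and $B\in I$, then $A\setminus B\notin I$ and $f(A\setminus B)\equiv f(A)$.

\begin{lemma}\label{lem:cut}
Let $f$ be conic, $\cN$ an ideal, and $W$ a subspace. Let $\cS$ be the family of nonempty $S\in\cN$ with $f(S)\notin W$, and let $I$ be the ideal generated by $\cS$. Suppose that $f(A\cup S)\equiv f(A)$ whenever $A\notin I$ and $S\in\cS$ are disjoint. Then $I$ is a cut. The supposition always holds when $\cN=\cR$.
\end{lemma}

\begin{proof}
Let $A\notin I$ and $S\in\cS$, so that $A\setminus S\notin I$. We claim that $f(A)\equiv f(A\setminus S)$. This is trivial if $A\cap S=\emptyset$, and it is the supposition if $A\cap S\in\cS$. Otherwise $f(A\cap S)\in W$, so $S\setminus A\in\cS$ by \eqref{eq:closed}. Two uses of the supposition then give $f(A)\equiv f(A\cup S)\equiv f(A\setminus S)$.

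Any $B\in I$ is contained in a finite union $T$ of members of $\cS$. Iterating the claim gives $f(A\cup B)\equiv f(A\setminus T)\equiv f(A)$. Finally, if $\cN=\cR$, every set outside $I$ has its value in $W$, and the supposition follows from \eqref{eq:absorb}.
\end{proof}

\begin{lemma}\label{lem:hier}
Every rule has a hierarchy with irreducible layers, and any two such hierarchies have the same nonconstant layers. Given any hierarchy, the rule is conic if and only if all its layers are conic.
\end{lemma}

\begin{proof}
Intersections of cuts and unions of chains of cuts are cuts. So is the join $\{B\cup C:B\in I,\ C\in I'\}$ of two cuts $I,I'$. For cuts $I\subsetneq J$, the cuts of the rule on $J/I$ correspond to the cuts of $f$ between $I$ and $J$.

\emph{Existence.} By Zorn's lemma there is a maximal chain of cuts. For $A\in\cR^*$, let $I$ be the union of the members that omit $A$, and $J$ the intersection of those that contain $A$. By maximality, $I$ and $J$ are members and no cut lies strictly between them.

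\emph{Uniqueness.} If neither of two cuts $G,G'$ contains the other, then $f$ is constant on $G\setminus G'$. Indeed, fix $B\in G'\setminus G$. For every $A\in G\setminus G'$ we have $f(A)\equiv f(A\cup B)\equiv f(B)$.

Let $(I,J)$ be a nonconstant irreducible layer and $G$ any cut. The join of $I$ and $G\cap J$ equals $I$ or $J$. If it equals $I$, then $J\setminus I\subset J\setminus G$, so $f$ is not constant on $J\setminus G$. Hence $G\subset J$, and therefore $G\subset I$. If it equals $J$, each $A\in J\setminus I$ is $B\cup C$ with $B\in G\setminus I$ and $C\in I$, and $f(A)\equiv f(B)$. So $f$ is not constant on $G\setminus I$. Hence $I\subset G$, and therefore $J\subset G$.

Now take $A\in J\setminus I$, with layer $(I',J')$ in another hierarchy with irreducible layers. By the preceding paragraph $I'\subset I\subset J\subset J'$, and irreducibility gives $(I',J')=(I,J)$.

\emph{The axiom.} Disjoint elements of $J/I$ have disjoint representatives, so the layers of a conic rule are conic. Conversely, let $A,B$ be disjoint. If they have the same layer, the axiom for that layer applies. If, say, $B$ has the lower layer, then $f(A\cup B)\equiv f(A)$.
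\end{proof}

\subsection{Irreducible rules on a finite set}
In this subsection $X$ is finite, and $f:X^*\to V$ is conic, irreducible, and of dimension at least three. Juxtaposition denotes disjoint union, so that $xyB=\{x,y\}\cup B$. For $u:X\to V$ we put $u(A)=\sum_{x\in A}u(x)$.

\begin{proposition}\label{prop:finite}
There is $u:X\to V$, whose values span a space of dimension at least three, such that $f(A)\equiv u(A)$ whenever $u(A)\neq0$.
\end{proposition}

The proof uses three lemmas.

\begin{lemma}\label{lem:escape}
Let $W$ be a subspace with $\dim W\le2$, and let $f(x)\in W$. There is a nonempty $B\subset X\setminus\{x\}$ such that:
\begin{enumerate}
\item $f(xB)\notin W$, and $f(B')\notin W$ for all nonempty $B'\subset B$;
\item $f(xB')\equiv f(x)$ for all $B'\subsetneq B$;
\item $f(b)\in\spn\{f(x),f(xB)\}$ for all $b\in B$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:cut}, the sets with value outside $W$ generate a cut. There are such sets, so by irreducibility one of them contains $x$. Let $xB$ be a minimal one. For nonempty $B'\subset B$, minimality gives $f(x(B\setminus B'))\in W$, so $f(B')\notin W$ by \eqref{eq:closed}. This proves (1), and (2) follows from minimality and \eqref{eq:absorb}. By (2), $f(xB)\in\cone(f(x),f(b))$. The coefficient of $f(b)$ is nonzero by (1), which gives (3).
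\end{proof}

Call $x$ and $y$ \emph{parallel} if $\spn f(x)=\spn f(y)$. For nonparallel $x,y$, draw an arrow $x\to y$ if $f(xy)\not\equiv f(y)$. Each nonparallel pair carries at least one arrow, and parallel pairs carry none. We write $x\succ y$, and call the arrow \emph{strict}, if $x\to y$ but not $y\to x$. For nonparallel $x,y$ this means that $f(xy)\equiv f(x)$. If $f(x)=0\ne f(y)$, then $f(xy)=0$ or $f(xy)\equiv f(y)$, so the arrow between $x$ and $y$ is strict.

Define $g:X\to V\times\R$ by $g(x)=(f(x),0)$ if $f(x)\ne0$, and $g(x)=(0,1)$ otherwise. Then $x,y$ are nonparallel exactly when $g(x),g(y)$ are linearly independent. Call a triple \emph{free} if its three images under $g$ are linearly independent.

\begin{lemma}\label{lem:triple}
In a free triple, $x\to y\to z$ implies $x\to z$. Consequently, $x\succ z$ if one of the two given arrows is strict.
\end{lemma}

\begin{proof}
Suppose that $x\to y\to z\succ x$.

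\textbf{Case 1:} $f(x),f(y),f(z)$ are independent. Then $f(xyz)=af(x)+bf(y)+cf(z)$ with unique coefficients, not all zero. Since $f(xz)\equiv f(z)$, the partition $xz\mid y$ gives $a=0$. Since $f(xy)$ has a positive coefficient on $f(x)$, the partition $xy\mid z$ then gives $b=0$. In the same way $yz\mid x$ gives $c=0$, a contradiction.

\textbf{Case 2:} One value is zero and the other two are independent. Rename the cycle as $o\to p\to q\to o$ with $f(o)=0$. Then $f(op)=0$, $f(qo)\equiv f(q)$, and $f(pq)\notin\spn f(q)$. The partitions $op\mid q$ and $o\mid pq$ give $f(opq)\in\spn f(q)\cap\spn f(pq)=\{0\}$. The partition $p\mid qo$ gives $f(opq)\ne0$, a contradiction.

For the last claim, an arrow $z\to x$ would give both $y\to x$ and $z\to y$ by the first claim.
\end{proof}

Given $u:X\to V$, call $A$ \emph{good} if $u(A)\ne0$ and $f(A)\equiv u(A)$.

\begin{lemma}\label{lem:updown}
\begin{enumerate}
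\item Let $S=A_1B_1=A_2B_2$, where all four parts are good and $u(A_1),u(A_2),u(S)$ are independent. Then $S$ is good.
\item Let $AB$ and $B$ be good, and let $u(A)\ne0$. If some subspace contains $u(A)$ and $f(A)$ but not $u(B)$, then $A$ is good.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The vector $f(S)$ lies in both planes $\spn\{u(A_i),u(S)\}$, so $f(S)=t\,u(S)$. It also lies in the cone of the independent vectors $u(A_1),u(B_1)$, so $t>0$.

(2) We have $u(A)+u(B)=\alpha f(A)+\beta u(B)$ with $\alpha,\beta\ge0$. Reducing modulo the subspace gives $\beta=1$. Hence $u(A)=\alpha f(A)$, and $\alpha>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
Let $K$ be a strongly connected component of the directed graph that receives no arrow from outside. Every finite directed graph has one. Thus
\begin{equation}\label{eq:source}
f(xy)\equiv f(x)\qquad\text{if $x\in K$ and $y\notin K$ are nonparallel.}
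\end{equation}
Steps 1 and 2 show that the values on $K$ span at least three dimensions. Steps 3 and 4 construct the weights, and Step 5 extends the representation from pairs to all sets.

\step{Step 1: $K$ has at least two elements.}
Suppose that $K=\{x\}$, and let $W_0=\spn f(x)$. Apply Lemma \ref{lem:escape} to $x$ and $W_0$ to obtain a set $B$, and put $W_1=W_0+\spn f(xB)$. Apply it to $x$ and $W_1$ to obtain a set $C$, and put $W_2=W_0+\spn f(xC)$. Then $W_1\cap W_2=W_0$. The elements of $B$ have values in $W_1\setminus W_0$, and those of $C$ have values in $W_2\setminus W_0$. In particular $B$ and $C$ are disjoint. By \eqref{eq:source}, each has at least two elements.

Fix $b\in B$ and $c\in C$. Since $f(xc)\equiv f(x)$ and $f(B)\in W_1$, we have $f(xBc)\in W_1$. As $f(c)\notin W_1$, \eqref{eq:absorb} gives
\[
f(xBc)\equiv f(xB)\in W_1\setminus W_0 .
\]
On the other hand, the partition $x(B\setminus\{b\})\mid bc$ gives $f(xBc)\in\cone(f(x),f(bc))$. Hence $f(bc)\in W_1\setminus W_0$. Exchanging the roles of $B$ and $C$ gives $f(bc)\in W_2\setminus W_0$. This contradicts $W_1\cap W_2=W_0$.

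\step{Step 2: $W=\spn\{f(x):x\in K\}$ has dimension at least three.}
Suppose not. By Step 1 there is an arrow $x\to y$ in $K$. Apply Lemma \ref{lem:escape} to $x$ and $W$ to obtain $B$. The elements of $B$ have values outside $W$, so they are outside $K$ and are not parallel to $y$. Fix $b\in B$. Then $f(yb)\equiv f(y)$ by \eqref{eq:source}, and $f(x(B\setminus\{b\}))\equiv f(x)$. Hence $f(xyB)\in W$.

Both $f(xB)$ and $f(B)$ lie outside $W$. Applying \eqref{eq:absorb} to the partitions $y\mid xB$ and $xy\mid B$ gives $f(y)\equiv f(xyB)\equiv f(xy)$. This contradicts $x\to y$.

\step{Step 3: No arrow within $K$ is strict.}
In this step all vertices belong to $K$. Suppose that some arrow is strict. By strong connectivity it lies on a directed cycle. Let $\Gamma$ be a shortest directed cycle containing a strict arrow. Its length is at least three.

Any two nonconsecutive vertices $p,q$ of $\Gamma$ are parallel. Indeed, a strict arrow from one to the other, followed by the returning arc of $\Gamma$, would be a shorter cycle of the same kind. If there were arrows in both directions, one of them would close an arc of $\Gamma$ containing a strict arrow, with the same result.

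A cycle $v_1,v_2,\dots$ of length at least five would have $v_3$ and $v_4$ both parallel to $v_1$, which is impossible because $v_3\to v_4$. If the length is four, opposite vertices are parallel. If it is three, the triple is not free, by Lemma \ref{lem:triple}. In both cases $g(\Gamma)$ spans a plane $P$. Call a vertex $y$ \emph{inner} if $g(y)\in P$, and \emph{outer} otherwise. By Step 2 there is an outer vertex.

An outer vertex $z$ forms a free triple with any two nonparallel inner vertices. Suppose that $z\to p$ for some $p\in\Gamma$. Following $\Gamma$ and using Lemma \ref{lem:triple}, we get $z\to q$ for all $q\in\Gamma$, then $z\succ q$ at the head of a strict arrow, and then $z\succ q$ for all $q\in\Gamma$. So the outer vertices split into
\[
U=\{z\text{ outer}:z\succ p\text{ for all }p\in\Gamma\},\qquad
D=\{z\text{ outer}:p\succ z\text{ for all }p\in\Gamma\}.
\]
The rest of this step uses only strong connectivity and Lemma \ref{lem:triple}, both of which survive the reversal of all arrows. We may therefore assume that $U\ne\emptyset$. Put
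\[
T=D\cup\{y\text{ inner}:z\succ y\text{ for all }z\in U\}.
\]
Then $\Gamma\subset T$ and $T\cap U=\emptyset$. We show that $t\in T$ and $t\to y$ imply $y\in T$, which contradicts strong connectivity.

\textbf{Case 1:} $t$ is inner. If $y$ is inner, then for each $z\in U$ the triple $z,t,y$ is free and $z\succ t\to y$, so $z\succ y$. If $y$ is outer, it is not in $U$, since $y\in U$ would give $y\succ t$. So $y\in D$.

\textbf{Case 2:} $t\in D$. The plane spanned by $g(t)$ and $g(y)$ is not $P$, so $p,t,y$ is free for some $p\in\Gamma$. From $p\succ t\to y$ we get $p\to y$, and Case 1 applies to $p$.

\step{Step 4: The weights.}
By Steps 2 and 3, no element of $K$ has value zero. For nonparallel $x,y\in K$ there are arrows in both directions, so $f(xy)\equiv r(x,y)f(x)+f(y)$ for a unique $r(x,y)>0$, and $r(y,x)=1/r(x,y)$. We claim that
\begin{equation}\label{eq:cocycle}
r(x,y)\,r(y,z)=r(x,z)
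\end{equation}
for pairwise nonparallel $x,y,z\in K$. If their values are independent, write $f(xyz)=af(x)+bf(y)+cf(z)\neq0$. The three partitions give $a=r(x,y)b$, $b=r(y,z)c$ and $a=r(x,z)c$, whence \eqref{eq:cocycle}. If their values span a plane, choose $t\in K$ with value outside it. Then
\[
r(x,y)\,r(y,z)=r(x,t)\,r(t,y)\,r(y,t)\,r(t,z)=r(x,z).
\]

Fix $x_0\in K$, and let $K'$ consist of the elements of $K$ not parallel to $x_0$. For $y\in K'$ put $w(y)=r(y,x_0)$. For $x\in K\setminus K'$ put $w(x)=r(x,y)w(y)$, with any $y\in K'$. Two nonparallel choices of $y$ give the same value, by \eqref{eq:cocycle}. Two parallel choices can both be compared with an element of $K'$ parallel to neither, which exists by Step 2. So $w$ is well defined, and $r(x,y)=w(x)/w(y)$ for all nonparallel $x,y\in K$.

Define $u(x)=w(x)f(x)$ on $K$, and $u(x)=0$ outside $K$. Together with \eqref{eq:source}, this gives:
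\begin{equation}\label{eq:pairs}
\text{if $x\in K$, then $\{x\}$ is good, and so is $xy$ for each $y\in X$ not parallel to $x$.}
\end{equation}

\step{Step 5: Every $A$ with $u(A)\ne0$ is good.}
For $Y\subset X$ let $V_Y=\spn\{u(y):y\in Y\}$. We prove by induction on $|Y|$ that if $\dim V_Y\ge3$, then every $A\subset Y$ with $u(A)\ne0$ is good. By Step 2, this applies to $Y=X$.

Fix $x,y,z\in Y$ with $u(x),u(y),u(z)$ independent. Call $e\in Y$ \emph{essential} if $\dim V_{Y\setminus\{e\}}\le2$. Only $x,y,z$ can be essential. Let $N$ be the set of elements of $Y$ that are not essential. By the induction hypothesis,
\begin{equation}\label{eq:ind}
\text{if $A\subset Y$ omits an element of $N$ and $u(A)\ne0$, then $A$ is good.}
\end{equation}

\textbf{Case 1:} $N=\emptyset$. Then $Y=xyz$. Its nonempty proper subsets are good by \eqref{eq:pairs}, and $Y$ is good by Lemma \ref{lem:updown}(1).

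\textbf{Case 2:} $|N|=1$. Then $Y=xyzb$ and $N=\{b\}$. Moreover $u(b)=0$, since otherwise $b$ could replace one of $x,y,z$. At most one of $x,y,z$ is parallel to $b$; say that $y$ and $z$ are not. By \eqref{eq:pairs} and Lemma \ref{lem:updown}(1), applied to $yb\mid xz$ and $zb\mid xy$, the set $Y$ is good. If $x$ is not parallel to $b$, then $xb$ is good by \eqref{eq:pairs}. If it is, then $f(xb)\in\spn u(x)$, and $xb$ is good by Lemma \ref{lem:updown}(2) with $B=yz$. It follows that $f(xyb)\in\spn\{u(x),u(y)\}$, so $xyb$ is good by Lemma \ref{lem:updown}(2) with $B=\{z\}$. The same argument applies to $xzb$ and $yzb$. The sets omitting $b$ are covered by \eqref{eq:ind}.

\textbf{Case 3:} $|N|\ge2$. Fix $n_0\in N$. Let $\cF$ consist of the singletons of $N$ and the pairs $\{n_0,e\}$ with $e$ essential. Each $F\in\cF$ contains exactly one element of $N$. So, by \eqref{eq:ind}, if $F\subset A\subset Y$ and $u(F),u(A)$ are independent, then $F$ and $A\setminus F$ are both good. Also, if $N\subset A\subset Y$, then the vectors $u(F)$ with $F\in\cF$ and $F\subset A$ span $V_A$.

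It remains to treat $A=Y\setminus E$, where $E$ consists of essential elements and $u(A)\ne0$. For essential $e$, the space $V_{Y\setminus\{e\}}$ is a plane that does not contain $u(e)$.
\begin{itemize}
\item If $E=\emptyset$, choose $F_1,F_2\in\cF$ with $u(F_1),u(F_2),u(Y)$ independent, and apply Lemma \ref{lem:updown}(1).
\item If $E=\{e\}$, then $u(Y)\neq0$, so $Y$ is good by the previous item. Choose $F\in\cF$ with $F\subset A$ and $u(F),u(A)$ independent. Since $F$ and $A\setminus F$ are good, $f(A)\in V_A$. Apply Lemma \ref{lem:updown}(2) with $B=\{e\}$.
\item If $E=\{e,e'\}$, then $u(A)$ is independent of each of $u(e),u(e')$, and $Ae$ and $Ae'$ are good by the previous item. From $u(A)+u(e)\in\cone(f(A),u(e))$ we get $f(A)\in\spn\{u(A),u(e)\}\subset V_{Y\setminus\{e'\}}$. Apply Lemma \ref{lem:updown}(2) with $B=\{e'\}$.
\item If $E=\{x,y,z\}$, then $u(A)$ lies in the span of each two of $u(x),u(y),u(z)$. So $u(A)=0$, which is excluded.\qedhere
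\end{itemize}
\end{proof}

\subsection{Proof of Theorem \ref{thm:conic}}
We return to a general ring. The first lemma describes the sets on which $u$ vanishes. The second reduces the existence of $u$ to the finite case.

\begin{lemma}\label{lem:tie}
Let $f$ be conic and irreducible. Let $u:\cR\to V$ be additive and not identically zero, with $f(A)\equiv u(A)$ whenever $u(A)\ne0$. Then $f$ is utilitarian with tie-breaking, with this $u$.
\end{lemma}

\begin{proof}
Let $\cN=\{A:u(B)=0\text{ for all }B\subset A\}$, an ideal different from $\cR$. Call $E$ \emph{exceptional} if $E\notin\cN$, $u(E)=0$ and $f(E)\ne0$. If $B$ is a subset of such an $E$ with $u(B)\ne0$, then $f(E)\in\cone(u(B),-u(B))$. Hence
\[
L_E:=\spn f(E)=\spn\{u(B):B\subset E\}.
\]

We claim that all exceptional sets have the same line. Suppose that $L_E\ne L_{E'}$. If $E$ and $E'$ are disjoint, then $f(E\cup E')\ne0$. So $E\cup E'$ is exceptional and its line contains both $L_E$ and $L_{E'}$, which is absurd. Otherwise let $B=E\cap E'$. All its subsets have $u$-value in $L_E\cap L_{E'}=\{0\}$, so $B\in\cN$. Therefore $E\setminus B\notin\cN$ and $u(E\setminus B)=0$. If $f(E\setminus B)\ne0$, then $E\setminus B$ is exceptional, has the line $L_E$, and is disjoint from $E'$, which we have excluded. So $f(E\setminus B)=0$, and hence $f(E)\equiv f(B)$. By symmetry $f(E')\equiv f(B)$, a contradiction.

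Let $L$ be the common line, or $\{0\}$ if no set is exceptional. Let $\cS$ and $I$ be as in Lemma \ref{lem:cut}, for the ideal $\cN$ and $W=L$. Every $A\notin I$ with $u(A)=0$ has $f(A)\in L$. This holds by the choice of $L$ if $A\notin\cN$, and because $A\notin\cS$ if $A\in\cN$.

Now let $A\notin I$ and $S\in\cS$ be disjoint, so that $u(A\cup S)=u(A)$. If this vector is nonzero, then $f(A\cup S)\equiv f(A)$ by hypothesis. If it is zero, then $f(A)$ and $f(A\cup S)$ lie in $L$, and \eqref{eq:absorb} gives the same conclusion. By Lemma \ref{lem:cut}, $I$ is a cut. Since $I\subset\cN\ne\cR$, irreducibility gives $\cS=\emptyset$.

Thus, if $u(A)=0$ and $f(A)\ne0$, then $A$ is exceptional or belongs to $\cN$. In both cases $A$ is balanced and $f(A)\in L$. This gives both conditions of Definition \ref{def:tie}.
\end{proof}

For a finite family $Y$ of pairwise disjoint members of $\cR^*$, define a rule on $Y^*$ by $f_Y(Y')=f(\bigcup Y')$.

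\begin{lemma}\label{lem:compact}
Let $f$ be irreducible and let $\cR_0\ne\{\emptyset\}$ be a finite subring. There are a family $Y$ as above for which $f_Y$ is irreducible, and a map $\varphi:\cR_0\to2^Y$ preserving disjoint unions, such that $\varphi(A)\ne\emptyset$ and $f_Y(\varphi(A))\equiv f(A)$ for all $A\in\cR_0^*$.
\end{lemma}

\begin{proof}
Say that a family \emph{splits} $\cR_0$ if it contains some but not all members of $\cR_0^*$. For a finite subring $\cR_1\supset\cR_0$, consider the families $G\subset\cR$ such that $G\cap\cR_1$ is a cut of the restriction of $f$ to $\cR_1$ and splits $\cR_0$. They form a closed subset of the compact space $\{0,1\}^{\cR}$, and this subset shrinks as $\cR_1$ grows. Finitely generated subrings are finite. So if all these closed sets were nonempty, they would have a common point. That point would be a cut of $f$ splitting $\cR_0$, contrary to irreducibility.

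Hence there is $\cR_1$ none of whose cuts splits $\cR_0$. Take a hierarchy with irreducible layers for the restriction of $f$ to $\cR_1$. All members of $\cR_0^*$ have the same layer $(I,J)$. Let $Y$ be the set of atoms of $\cR_1$ that belong to $J\setminus I$, and let $\varphi(A)$ be the set of those contained in $A$. Then $f_Y$ is the rule of this layer. For $A\in\cR_0^*$ we have $A\notin I$ and $A\setminus\bigcup\varphi(A)\in I$, which gives the remaining claims.
\end{proof}

\step{Part (1).}
Say that an additive $u$ on a subring is \emph{admissible} if, on that subring, $f(A)\equiv u(A)$ whenever $u(A)\ne0$, and the vectors $f(A)$ with $u(A)=0$ span at most a line.

\step{Step 1: Local existence.}
Let $\cR_0$ be a finite subring on which $f$ has dimension at least three, and take $Y,\varphi$ from Lemma \ref{lem:compact}. The rule $f_Y$ is conic, irreducible, and of dimension at least three. Let $u_Y$ be given by Proposition \ref{prop:finite}. By Lemma \ref{lem:tie} applied to $f_Y$, the function $u_Y\circ\varphi$ is admissible on $\cR_0$.

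One application of this construction also provides three members of $Y$ with independent $u_Y$-values. Thus we may fix disjoint $T_1,T_2,T_3\in\cR^*$ and independent vectors $t_1,t_2,t_3$ with
\begin{equation}\label{eq:anchor}
f(T_i)\equiv t_i,\qquad f(T_i\cup T_j)\equiv t_i+t_j\quad(i\ne j).
\end{equation}

\step{Step 2: Uniqueness.}
Let $u$ be admissible on a subring containing $T_1,T_2,T_3$. Since the $t_i$ are independent, $u(T_j)\ne0$ for some $j$. If $u(T_i)=0$, then $f(T_i\cup T_j)\equiv t_j$, contrary to \eqref{eq:anchor}. So $u(T_i)=c_it_i$ with $c_i>0$ for each $i$, and \eqref{eq:anchor} forces $c_1=c_2=c_3$. Normalize $u$ so that $u(T_i)=t_i$.

Let $S$ be a nonempty set in the subring that is disjoint from two of the $T_i$. For one of these, $t_i\notin\spn f(S)$. Since $u(S)\in\spn f(S)$, the vector $t_i+u(S)$ is nonzero. It is therefore the unique positive multiple of $f(T_i\cup S)$ that lies in $t_i+\spn f(S)$. So $u(S)$ is determined by $f$. Every set in the subring is a disjoint union of at most four such sets $S$. Hence the normalized admissible function is unique.

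\step{Step 3: Gluing.}
By Steps 1 and 2, every finite subring containing the $T_i$ carries exactly one normalized admissible function. These functions are compatible under restriction. They define a nonzero additive $u$ on $\cR$ with $f(A)\equiv u(A)$ whenever $u(A)\ne0$, and Lemma \ref{lem:tie} gives the representation. Every $u$ as in Definition \ref{def:tie} is admissible on $\cR$, so Step 2 gives uniqueness.

\step{Part (2).}
By Part (1) and Lemma \ref{lem:hier}, it suffices to check that a utilitarian rule with tie-breaking is conic. Let $A,B$ be disjoint. If exactly one of $u(A),u(B)$ is nonzero, say $u(A)$, then $f(A\cup B)\equiv f(A)$.

Suppose that both are nonzero. If $A\cup B$ is not balanced, then $f(A\cup B)\equiv u(A)+u(B)$. If it is balanced, then $u(A)=-u(B)$ spans $L$, and $\cone(f(A),f(B))=L$ contains $f(A\cup B)$.

Suppose that both are zero. If both sets are balanced, condition (2) of Definition \ref{def:tie} applies. If, say, $A$ is not balanced, then neither is $A\cup B$, and $f(A\cup B)=0=f(A)$.\qed

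\subsection{Proof of Theorem \ref{thm:strict}}
Clearly (2) implies (1). Let $f$ be strictly conic, and let $Z$ be the family of sets all of whose nonempty subsets have value zero. This is an ideal different from $\cR$, and by strictness it is a cut.

Every cut $I\ne\cR$ is contained in $Z$. To see this, let $A\notin I$ and $\emptyset\ne B\in I$. We have $f(A\cup B)\equiv f(A)\equiv f(A\setminus B)$, so strictness for the pair $A\setminus B,B$ gives $f(B)\in\spn f(A)$. If some $B_0\in I$ had $f(B_0)\ne0$, then all values outside $I$, and hence all values on $I$, would lie in $\spn f(B_0)$. This contradicts the assumption on the dimension.

So the rule on $\cR/Z$ is irreducible, strictly conic, and of dimension at least three. We work in this quotient, with $u$ and $L$ given by Theorem \ref{thm:conic}(1). Suppose that $f(A)\ne0$ for a balanced $A$. By the assumption on the dimension, $u(B)\notin L$ for some $B$. Since $u(A\cap B)\in L$, we may take $B$ disjoint from $A$. Then $f(A)$ and $f(B)$ are independent and $f(A\cup B)\equiv f(B)$, contrary to strictness. Hence $f\equiv u$ on the quotient, and composing $u$ with the quotient map gives (2). Any $u$ as in (2) vanishes on $Z$, so uniqueness follows from Theorem \ref{thm:conic}(1).\qed

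\subsection{Proof of Proposition \ref{prop:dual}}
The conic conditions clearly imply the corresponding requirements. For the converse, put $a=f(A)$, $b=f(B)$ and $c=f(A\cup B)$. Every vector $d$ has a positive multiple of the form $s-s'$, so we may argue with all $d$ in the finite-dimensional space $\spn\{a,b,c\}$. By Farkas' lemma, \eqref{P1} gives $c=\alpha a+\beta b$ with $\alpha,\beta\ge0$.

Assume \eqref{P2}. If $c\ne0$, then $\alpha+\beta>0$. If $c=0$, no $d$ has a positive inner product with both $a$ and $b$. By separation, $0$ then lies on the segment between $a$ and $b$. In both cases $c\in\cone(a,b)$.

Assume \eqref{P3}. Then $\langle b,d\rangle\ge0$ and $\langle-c,d\rangle\ge0$ imply $\langle-a,d\rangle\ge0$. Farkas' lemma gives $\gamma c=a+\beta'b$ with $\gamma,\beta'\ge0$. By symmetry, $\gamma'c=\alpha'a+b$ with $\gamma',\alpha'\ge0$. Adding both identities to $c=\alpha a+\beta b$ expresses $c$ with two positive coefficients.\qed

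\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:ring}}\label{app:affine}
For $f:\cR^*\to H$ put $\hat f(A)=(1,f(A))\in\R\times H$. Then $f$ satisfies weighted averaging exactly when $\hat f$ is conic, and $f$ is rich exactly when $\hat f$ has dimension at least three. Since $\hat f(A)\equiv\hat f(B)$ means $f(A)=f(B)$, the two rules have the same cuts.

\step{Theorem \ref{thm:ring}.}
(i)$\Rightarrow$(ii). Let $I$ be a cut, $A\notin I$, and $\emptyset\ne B\in I$. Since $f(A\cup B)=f(A\setminus B)=f(A)$, strictness gives $f(B)=f(A)$. So a rule that satisfies strict weighted averaging and is not irreducible is constant.

(ii)$\Rightarrow$(iii). Apply Theorem \ref{thm:conic}(1) to $\hat f$, and write $u=(\mu,\nu)$. If $u(A)\ne0$, then $u(A)\equiv(1,f(A))$, so $\mu(A)>0$ and $f(A)=\nu(A)/\mu(A)$. Hence $\mu\ge0$, and the sets with $u=0$ are exactly those with $\mu=0$. They form an ideal different from $\cR$, and this ideal is a cut. By irreducibility it is $\{\emptyset\}$. Uniqueness of $(\mu,\nu)$ is that of $u$.

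(iii)$\Rightarrow$(i). Take $\lambda=\mu(A)/\mu(A\cup B)$.

Part (2) follows from Part (1) and Lemma \ref{lem:hier}.

\step{Theorem \ref{thm:main}.}
Take $\cR=X^*\cup\{\emptyset\}$. Its ideals are the families $I_D$ of finite subsets of a set $D\subset X$. The ideal $I_D$ is a cut exactly when $f(A)=f(A\setminus D)$ for all $A\not\subset D$, so the two definitions of irreducibility agree. The rule of a layer $(I_D,I_{D'})$ is the restriction of $f$ to $(D'\setminus D)^*$.

Given a hierarchy, order the models by the layers of their singletons. The classes are the sets $D'\setminus D$, and $f(A)=f(M(A,\succcurlyeq))$. Conversely, a weak order with this property gives the hierarchy in which $D$ ranges over the sets $\{y:y\prec x\}$ and $\{y:y\preccurlyeq x\}$, for $x\in X$. Finally, a ratio rule on $E^*$ is the weighted average with $w(x)=\mu(\{x\})$. So Theorem \ref{thm:main}, including its uniqueness claims, is a special case of Theorem \ref{thm:ring}.\qed

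\subsection{Proof of Theorem \ref{thm:outputs}}
Assume (2). Every class of type (b) in Theorem \ref{thm:main} then has at most two elements. On a class $\{x,y\}$, irreducibility gives $f(\{x,y\})\notin\{f(x),f(y)\}$, so $f$ is a weighted average with positive weights there. Hence $f$ is two-stage.

Suppose that (2) fails for $Y=\{x,y,z\}$. Since $p$ is not constant, we may choose $Y$ so that its three outputs are not all equal. After relabeling, $p(x)$ differs from both $p(y)$ and $p(z)$. Choose positive weights on $Y$ whose weighted average rule $g$ satisfies $g(Y)\notin p(Y)$. For each $t\in Y$, the point $g(Y)$ then lies strictly between $p(t)$ and $g(Y\setminus\{t\})$. Moving $g(Y)$ slightly along the line, and keeping all other values, gives a rule $f$ on $Y^*$ that still satisfies weighted averaging.

Extend $f$ to $X^*$ by $f(A)=f(A\cap Y)$ if $A$ meets $Y$, and by the arithmetic mean of the outputs otherwise. The extension satisfies weighted averaging. In a two-stage representation, the values on $\{x,y\}$ and $\{x,z\}$ would force $x,y,z$ to have the same rank, with weights proportional to those of $g$. This would give $f(Y)=g(Y)$, which is false.\qed

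\subsection{Proof of Proposition \ref{prop:open}}
Irreducibility follows from the proof of (i)$\Rightarrow$(ii) in Section \ref{app:affine}. Let $g_w$ be the weighted average rule with weights $w\in\R_{++}^n$. For disjoint $A,B$, the equality $g_w(A)=g_w(B)$ is a polynomial equation in $w$. It does not hold identically, as one sees by letting one weight in $A$ and one in $B$ tend to infinity. Choose $w$ satisfying none of these finitely many equations. Then $g_w(A\cup B)$ lies strictly between the distinct numbers $g_w(A)$ and $g_w(B)$, for all disjoint $A,B$. These strict inequalities persist under all small changes of the $2^n-n-1$ values on sets with at least two elements.\qed

\end{document}
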